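# Optimal attacks for mixtures of classifiers without exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** To evaluate a mixture of $m$ classifiers, one must find the perturbation that fools the heaviest set of its members. For linear classifiers with $k$ classes in arbitrary dimension, the best known guarantee comes from solving $k^m$ convex programs. We show that exhaustive search is no longer needed once the attacker may exceed its budget by a factor $1+\gamma$, however small $\gamma>0$ is. For every norm and all weights, the optimal loss can then be matched with about $(k-c_k\gamma)^m$ convex programs. The underlying result is structural: the adversarial lattice of $m$ binary linear classifiers can have nearly $2^m$ maximal elements, but about $(2-c\gamma)^m$ slightly larger perturbations dominate all of them. For the $\ell_2$ norm we determine the right base, which is $2-\Theta(\gamma\log(1/\gamma))$. Finally, under the Strong Exponential Time Hypothesis, the base for $\ell_\infty$ attacks must tend to $k$ as $\gamma\to0$.

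## 1 Introduction

A mixture of classifiers answers each query with a member drawn at random. It can resist attacks even when all its members are vulnerable, provided that no perturbation fools many of them together [22]. Measuring its robustness is thus a combinatorial problem, and attacks that ignore this have produced misleading evaluations [7].

Gnecco Heredia, Negrevergne and Chevaleyre [12] describe the problem through the *adversarial lattice*, the family of sets of classifiers that can be fooled simultaneously. They rank attacks by three properties: effectiveness, maximality and optimality. Their lattice climber attack (LCA) is maximal for binary linear classifiers. Only optimality, however, gives an upper bound on the adversarial loss, and they set it aside as NP-hard. The remaining option is to test all $2^m$ subsets or, with $k$ classes, to solve the $k^m$ convex programs of Perdomo and Singer [21].

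We ask whether optimality really requires such a search. The answer depends on whether the budget is enforced exactly. Our contributions are as follows.

* We give an attack that matches the optimal loss at budget $\epsilon$ with a perturbation of norm at most $(1+\gamma)\epsilon$, in time $O^*((k-c_k\gamma)^m)$ (Theorem 3). It needs no assumption on the norm, the weights, the dimension or the margins. It produces one list of perturbations that dominates the whole lattice, and hence serves all weights at once.
* For the $\ell_2$ norm we improve the saving to order $\gamma\log(1/\gamma)$, and we show that this is the best possible for such a list in the binary setting (Theorem 4).
* We show that the extra budget is necessary for the $\ell_\infty$ norm under the Strong Exponential Time Hypothesis. With $k\ge3$ classes, even maximality requires time $(k-1-o(1))^m$ (Theorem 1).

The constant $c_k$ is very small. Our results locate the limit of exhaustive search, and we do not claim a practical speed-up.

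## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $z_A$ for the restriction of a vector to $A\subseteq[m]$, and $\triangle$ for symmetric difference. Logarithms are natural unless marked, and $H$ is the binary entropy function. The notation $O^*$ hides factors polynomial in the input size.

**Problem setting.** Fix a labeled point $(x,y)$ with $x\in\mathbb R^d$, and $m$ linear classifiers with $k$ classes. The condition that classifier $i$ scores a wrong class $j$ at least as high as $y$ at $x+\delta$ is a linear inequality
$$\langle w_{ij},\delta\rangle\ge b_{ij}.$$
We call it a *target* of classifier $i$. A classifier is *fooled* if one of its $k-1$ targets holds, so ties count as errors. Let $F(\delta)\subseteq[m]$ be the set of classifiers fooled by $\delta$.

**Attacks on mixtures.** A mixture with weights $q$ has loss $q(F(\delta))=\sum_{i\in F(\delta)}q_i$ at $x+\delta$. Given any norm and a budget $\epsilon$, its adversarial loss is
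$$\ell^{0\text{-}1}_\epsilon=\max_{\|\delta\|\le\epsilon}q(F(\delta)).$$
From now on we rescale so that $\epsilon=1$.

**Adversarial lattice.** A set $S\subseteq[m]$ is *$r$-feasible* if $S\subseteq F(\delta)$ for some $\|\delta\|\le r$. The adversarial lattice consists of the $1$-feasible sets. A set is *maximal* if it is maximal in this family for inclusion. An attack is maximal if it returns $\|\delta\|\le1$ with $F(\delta)$ maximal.

## 3 Attacking a mixture optimally

### 3.1 Desirable properties of an attack with extra budget

Throughout, $\gamma\in(0,1]$. We consider two properties, the second stronger than the first.

**$\gamma$-optimality.** An attack is *$\gamma$-optimal* if, with probability at least $2/3$, it returns $\delta$ such that
$$\|\delta\|\le1+\gamma\qquad\text{and}\qquad q(F(\delta))\ge\ell^{0\text{-}1}_1 .$$
The loss is not approximated, and every classifier that is counted is really fooled. The value found is therefore an upper bound on the adversarial loss at budget $1$ and a lower bound at budget $1+\gamma$.

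**Covering.** A *$\gamma$-cover* is a list of perturbations of norm at most $1+\gamma$ such that every $1$-feasible set is contained in $F(\delta)$ for some $\delta$ in the list. For any weights, the best element of the list is a $\gamma$-optimal attack.

Covers are also useful to the defender. Given a cover at each training point, minimizing the average of $\max_\delta q(F(\delta))$ over $q$ is a linear program. The resulting weights have empirical risk at budget $1$ no larger than the best achievable at budget $1+\gamma$.

### 3.2 The extra budget is necessary

The Strong Exponential Time Hypothesis (SETH) [15] states that for each $\eta>0$ there is an $r$ such that $r$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$. We assume it for bounded-error randomized algorithms.

**Theorem 1 (Exhaustive search is optimal as $\gamma\to0$).** *Assume SETH, and let $k\ge2$ and $\eta\in(0,1)$. There is a $\gamma>0$ such that no $\gamma$-optimal $\ell_\infty$ attack runs in time $O^*((k-\eta)^m)$. If $k\ge3$, no maximal $\ell_\infty$ attack runs in time $O^*((k-1-\eta)^m)$. Both statements hold for uniform mixtures in dimension $O(m)$ whose members all classify $x$ correctly.*

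The idea is that, near a corner of the cube, any sparse family of sets of targets can be made infeasible while every set that avoids them stays feasible. Appendix A contains the proof.

### 3.3 Three configurations

Let $k=2$, so that classifier $i$ has a single target $\langle w_i,\delta\rangle\ge b_i$. Take a maximal set $S$ and the admissible perturbation $\delta^*$ of least Euclidean norm that fools it. Suppose we guess $S$ at random. We will show that one of three configurations occurs, and that each allows an exponential gain over this guess.

**(a) Many classifiers are fooled strictly.** Leaving them out of the guess does not change $\delta^*$, so exponentially many guesses succeed.

**(b) The classifiers outside $S$ are rigid.** Their margins are almost determined by those of $S$ and of a few other classifiers. The pattern of $\delta^*$ then survives, up to a few errors, in a random affine subspace of dimension slightly above $|S|$. There it is close to the pattern of a vertex of a polyhedron, and a vertex can be recovered from half of its tight constraints.

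**(c) Many classifiers outside $S$ are flexible.** We can then compute a direction that moves many of them towards their boundaries while keeping $S$ fooled. If our guess wrongly contains some of them, this direction turns a certificate of infeasibility into a good guess of which one to remove.

## 4 Covering attack

### 4.1 Binary linear classifiers

Let $W$ be the matrix with rows $w_i$. We assume for now that the rows are linearly independent; Section 4.2 removes this assumption. Then
$$K=\{W\delta:\|\delta\|\le1\}$$
is an origin-symmetric convex body in $\mathbb R^m$. The attack has three components, whose implementation is discussed in Appendix B.

**Intersection finder.** Given $A\subseteq[m]$ and $r$, it returns the point of least Euclidean norm among those with $\|\delta\|\le r$ and $A\subseteq F(\delta)$. For $r=1$ we call this point $\mathrm{sol}(A)$. If there is no such point, it returns a separating *certificate*: a vector $\lambda\ge0$, supported on $A$, with
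$$\langle\lambda,b\rangle>r\max_{z\in K}\langle\lambda,z\rangle.\tag{1}$$

**Central direction.** For $R\subseteq[m]$, let $v^R$ maximize $\sum_{i\in R}\log v_i$ over $K$. Its coordinates in $R$ are positive. First-order optimality gives the following inequality, even with $|R|$ in place of $2m$:
$$\sum_{i\in R}v_i/v^R_i\le2m\qquad\text{for all }v\in K.\tag{2}$$

**Sampler.** It draws a uniform point $X\in K$. We also fix a matrix $\Sigma$ with $\Sigma/2\preceq\mathrm{Cov}(X)\preceq\Sigma$.

Algorithm 1 has one move for each configuration. To *submit* a set means to return the point that the intersection finder gives for it with $r=1+\gamma$. If any step has no solution, the algorithm returns $0$.

> **Algorithm 1: Covering attack for binary linear classifiers**
>
> **Input:** $W,b,\gamma$, an integer $0\le s\le m$, and a constant $\beta>0$.
>
> Let $p=s/m$. Put each $i\in[m]$ in $A$ independently with probability $p$. Perform one of the following moves, chosen uniformly.
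>
> **Guess.** If $A$ is $1$-feasible, return $\mathrm{sol}(A)$. Otherwise submit $A$.
>
> **Slice.**
> 1. Let $D=s+\lfloor5\beta m\rfloor$. Independently draw $X$ uniform in $K$, an $m\times D$ matrix $\Gamma$ with independent $\mathcal N(0,\Sigma)$ columns, and $g\sim\mathcal N(0,I_D)$.
> 2. Draw $Z,Z'$ independently and uniformly among the subsets of $[m]$ of size at most $7\beta m$.
> 3. Writing $z=X/\beta+\Gamma a$, maximize $\langle g,a\rangle$ over $a\in\mathbb R^D$, subject to $z_A=b_A$ and $z_i\le b_i$ for all $i\notin Z$.
> 4. For the optimal $z$, submit $\{i:z_i=b_i\}\,\triangle\,Z'$.
>
> **Repair.**
> 1. Form $R$ by adding to $A$ each other index independently with probability $\beta/2$. Compute $v^R$.
> 2. While $A$ is not $(1+\gamma)$-feasible, obtain a certificate $\lambda$ and delete one $i\in A$, chosen with probability proportional to $\lambda_iv^R_i$.
> 3. Submit $A$.

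A fixed set of size $s$ equals $A$ with probability
$$P_s=p^s(1-p)^{m-s},$$
which is $1/\binom ms$ up to a factor $m+1$. The algorithm does exponentially better than this (proof in Appendix A).

**Proposition 2.** *For each $\alpha\in(0,1/2)$ there are $\beta,c>0$ with the following property. Suppose the $w_i$ are linearly independent and $S$ is a maximal set of size $s\in[\alpha m,(1-\alpha)m]$. Then Algorithm 1 fools all of $S$ with probability at least $c\,P_s\,e^{c\gamma m}$.*

### 4.2 Multi-class linear classifiers

The full attack handles any $k\ge2$ and arbitrary normal vectors.

1. Give each classifier a private input coordinate, which enters all its targets with a tiny coefficient.
2. Keep one uniformly random target of each classifier.
3. Run Algorithm 1 with $\gamma/2$ and a uniformly random $s$.
4. Call the intersection finder of the original instance, with $r=1+\gamma$, on the kept targets that hold at the output.

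Our main result is the following (proof in Appendix A).

**Theorem 3 (The covering attack beats exhaustive search).** *For each $k\ge2$ there is $c_k>0$ such that the following holds for every norm, every $\gamma\in(0,1]$ and any $m$ linear classifiers with $k$ classes. The covering attack returns $\delta$ with $\|\delta\|\le1+\gamma$, and for every $\delta^*$ with $\|\delta^*\|\le1$,*
$$\Pr\big[F(\delta)\supseteq F(\delta^*)\big]\ \ge\ \frac{c_k}{m}\,(k-c_k\gamma)^{-m}.$$
*Hence $O_k(m^2(k-c_k\gamma)^m)$ independent runs form a $\gamma$-cover with probability at least $2/3$, and give a $\gamma$-optimal attack for all weights. One run uses $O(m)$ calls to the components above. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms and rational data, it takes polynomial time.*

## 5 Examples and tightness

**The Euclidean norm.** Let $s=\lfloor m/2\rfloor$, and let classifier $i$ be fooled when $\delta_i\ge1/\sqrt s$. Under the $\ell_2$ norm, all $\binom ms$ sets of size $s$ are maximal. Without extra budget, a cover therefore needs nearly $2^m$ elements. This example also has the smallest possible saving, up to a constant factor.

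**Theorem 4 (The right saving for $\ell_2$).** *For the $\ell_2$ norm, the probability in Theorem 3 is at least*
$$\frac{c_k\gamma}{m}\,\big(k-c_k\gamma\log(2/\gamma)\big)^{-m}.$$
*Conversely, every $\gamma$-cover of the example above has at least $2^m(4/\gamma)^{-3\gamma m/2}/(m+1)$ elements. For binary linear classifiers, the worst-case size of a smallest $\gamma$-cover thus has exponential base $2-\Theta(\gamma\log(1/\gamma))$ as $\gamma\to0$.*

**Hitting sets.** Take a hypergraph on $[m]$ whose edges have between $2$ and $r$ elements. Let classifier $i$ be fooled when $\delta_i\ge1$, and use the norm
$$\|\delta\|=\max\Big(\|\delta\|_\infty,\ \max_e\frac1{|e|-1}\sum_{i\in e}|\delta_i|\Big).$$
At both budgets $1$ and $1+1/r$, the feasible sets are exactly those containing no edge. Theorem 3 therefore includes a $(2-\Omega(1/r))^m$ bound for weighted $r$-Hitting Set. This is the order of saving obtained in [10], and we know of no better one. A saving of larger order than $\gamma$ for all norms would improve it.

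**Asymmetric budgets.** The symmetry of the ball is needed. For even $m\ge4$, keep the classifiers $\delta_i\ge1$ and replace the ball by
$$\Big\{\delta\in[-m,1]^m:\ \sum_{i\in T}\delta_i\le1\text{ whenever }|T|>m/2\Big\}.$$
Every set of size $m/2$ is feasible. No larger set is, even after doubling this convex body. Every cover thus has at least $\binom m{m/2}$ elements.

## 6 Related work

**Attacking a mixture of classifiers.** ARC [7] is effective and LCA [12] is maximal for binary linear classifiers. Neither guarantee bounds the adversarial loss from above. Perdomo and Singer [21] prove NP-hardness and give the exact algorithm with $k^m$ programs. Kurtz [18] attacks ensembles of linear classifiers exactly by integer programming. Enumerating the hyperplane arrangement, as in [14], helps only when the dimension is small compared with $m$. Margin relaxations [3] lead to polynomial time, but they excuse errors within a fixed distance of a decision boundary. To our knowledge, no $\gamma$-optimal attack with base below $k$ was known.

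**Feasible subsystems and polytopes.** Without a budget, the binary problem is the maximum feasible subsystem problem [1]. Maximal feasible subsystems are then linked by Gale duality to missing faces of polytopes [11], for which sharp upper bounds exist [20]. The first example of Section 5 shows that such bounds fail once a budget is imposed. The last step of our slice move adapts Seidel's proof of the asymptotic upper bound theorem [25]. The guess move uses the random sampling argument of Clarkson and Shor [5].

**Exponential-time algorithms.** Guessing a set and then repairing it is the principle of monotone local search [10]. Its approximate version [9] relaxes the size of the solution, and uses the same count as the lower bound in Theorem 4. These methods need an efficient way of extending partial solutions, for instance by branching on small obstructions. Our obstructions can involve all $m$ classifiers, and the central direction is what makes repair possible. The block encoding in Theorem 1 follows Cygan et al. [6].

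**Convex geometry.** We rely on the resolution of Bourgain's slicing problem by Klartag and Lehec [16], which builds on work of Guan. It lets the covariance ellipsoid of $K$ play the role of Milman's $M$-ellipsoid. The use of shattered sets to find coordinate structure in a convex body goes back to Elton [8].

## 7 Conclusion

The optimal loss of a mixture of linear classifiers can be matched exponentially faster than by exhaustive search, in any norm, at the price of an arbitrarily small increase in the budget. For $\ell_\infty$ attacks this price is unavoidable under SETH. We leave open whether it is also unavoidable for $\ell_2$ attacks that only seek the optimum for given weights. We also do not know whether the factor $\log(1/\gamma)$ of Theorem 4 extends to all norms.

## A Proofs

### A.1 Exhaustive search is optimal as $\gamma\to0$

**Lemma 5.** *Let a finite set carry a family of forbidden subsets, each of size at least $2$. Suppose each element shares a forbidden set with at most $Q$ others, and let $\gamma=1/((Q+2)2^Q)$. There are affine functions $f_a$, one for each element $a$, with the following properties.*

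1. *$f_a(0)<0$ for every $a$.*
2. *If $A$ contains no forbidden set, some $\|\delta\|_\infty\le1$ has $f_a(\delta)\ge0$ for all $a\in A$.*
3. *If $e$ is forbidden, no $\|\delta\|_\infty\le1+\gamma$ has $f_a(\delta)\ge0$ for all $a\in e$.*

*The dimension is at most one plus $2^Q$ times the number of elements.*

*Proof.* Let $N(a)$ be the set of other elements that share a forbidden set with $a$. Introduce a coordinate $\delta_0$. Also introduce a coordinate $\delta_{a,\tau}$ for each $\tau\subseteq N(a)$ that meets every forbidden set containing $a$. Put $\xi_{a,\tau}=(1+\delta_{a,\tau})/2$ and
$$f_a(\delta)=\sum_\tau\xi_{a,\tau}-\sum_{(a',\tau):\,a\in\tau}\xi_{a',\tau}-1-2^Q(1-\delta_0).$$
Property 1 holds because the first sum has at most $2^Q$ terms.

For property 2, note that $\tau=N(a)\setminus A$ is allowed for each $a\in A$. Set $\delta_0=1$, set $\xi_{a,N(a)\setminus A}=1$ for $a\in A$, and set all other $\xi$ to $0$. Then $f_a=0$ on $A$.

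For property 3, consider $\sum_{a\in e}f_a$. The coefficient of $\xi_{a,\tau}$ is $\mathbf 1\{a\in e\}-|\tau\cap e|\le0$. The absolute values of these coefficients add up to at most $|e|Q2^Q$. Since $\xi_{a,\tau}\ge-\gamma/2$ and $\delta_0\le1+\gamma$,
$$\sum_{a\in e}f_a(\delta)\le|e|\big(\gamma Q2^Q/2-1+\gamma2^Q\big)=-|e|/2<0.\qquad\square$$

**Proof of Theorem 1.** Let $t\ge4$ be a multiple of $k$, and put $u=t-t/k$. At least $k^t/(t+1)$ words in $\{0,\dots,k-1\}^t$ have exactly $u$ nonzero letters, because $u$ is the most frequent count. Let $h=\lfloor\log_2(k^t/(t+1))\rfloor$. Fix $t$ large enough that $(t/h)\log_2(k-\eta)=1-\eta'$ for some $\eta'>0$.

Choose $r$ by SETH for the constant $\eta'/2$. By the sparsification lemma [15], an $r$-CNF formula on $n$ variables can be written, in time $O^*(2^{\eta'n/4})$, as a disjunction of at most $2^{\eta'n/4}$ $r$-CNF formulas in which each variable occurs a bounded number of times. Consider one of these formulas.

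Split its variables into $\lceil n/h\rceil$ groups of size at most $h$, and give each group $t$ classifiers. Encode the assignments of each group injectively by words with $u$ nonzero letters. A word selects target $j$ of each classifier whose letter is $j\ne0$. Call this set of $u$ targets a *code*. We forbid the following sets of targets:

* within a group, every set of at least $u$ targets of distinct classifiers that is not a code;
* for each clause, every union of codes, one for each group that the clause meets, whose assignments falsify it.

Each target shares forbidden sets with a bounded number of others. Lemma 5 therefore gives a constant $\gamma>0$ and functions $f_a$ in dimension $O(m)$, where $m=t\lceil n/h\rceil$. Use them as the scores of the wrong classes, and give the true class score $0$.

A satisfying assignment yields a union of codes that contains no forbidden set. Hence $u\lceil n/h\rceil$ classifiers can be fooled at budget $1$.

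Conversely, suppose that this many are fooled at budget $1+\gamma$. Select one satisfied target for each of them. The selection contains no forbidden set, so each group contributes at most $u$ targets. Each group thus contributes exactly $u$, and these form a code. The encoded assignment falsifies no clause.

A $\gamma$-optimal attack therefore decides the formula. Time $O^*((k-\eta)^m)=O^*(2^{(1-\eta')n})$ for each formula, with repetition to reduce the error, would contradict SETH.

For maximality, use $u=t$ and $h=\lfloor t\log_2(k-1)\rfloor$, with $k-1-\eta$ in place of $k-\eta$. The formula is now satisfiable exactly when $[m]$ is $1$-feasible. In that case $[m]$ is the only maximal set, so a maximal attack decides the formula. $\square$

### A.2 Proof of Proposition 2

Choose $0<\beta\le\alpha/10$ such that
$$2\beta+2H(7\beta)\le\alpha^2/8.\tag{3}$$
The guess move succeeds whenever $A=S$. By decreasing $c$, we may therefore assume $m\ge20/\beta^2$.

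Let $\delta^*=\mathrm{sol}(S)$ and $z^*=W\delta^*$. Since $S$ is maximal, $F(\delta^*)=S$. Define
$$B=\{i:z^*_i=b_i\},\qquad U=S\setminus B,\qquad N=[m]\setminus S,$$
and let $\Delta_j=b_j-z^*_j>0$ for $j\in N$.

Let $G\sim\mathcal N(0,\Sigma)$. For $T\subseteq N$ and $j\in N$, put
$$\sigma_j(T)^2=\mathrm{Var}\big(G_j\mid G_i,\ i\in(S\cup T)\setminus\{j\}\big).$$
Call $j$ *flexible for $T$* if $\sigma_j(T)\ge\beta^2\Delta_j/2$. Let $T$ contain each element of $N$ independently with probability $\beta$, and let $\Phi$ be the expected number of flexible elements. The three configurations of Section 3.3 are:

* (a) $|U|\ge\beta m$;
* (b) $|U|<\beta m$ and $\Phi\le\beta m$;
* (c) $\Phi>\beta m$.

At least one of them holds. The proposition follows from Lemmas 6, 7 and 9.

**Lemma 6.** *In configuration (a), the guess move fools $S$ with probability at least $P_se^{\alpha\beta m}$.*

*Proof.* Suppose $B\subseteq A\subseteq S$. We claim that $\mathrm{sol}(A)=\delta^*$. Otherwise, a small step from $\delta^*$ towards $\mathrm{sol}(A)$ would decrease the Euclidean norm. It would stay in the ball, preserve the inequalities in $B$ by convexity, and preserve those in $U$ by continuity. This contradicts the definition of $\delta^*$.

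The event $B\subseteq A\subseteq S$ has probability $P_sp^{-|U|}$, and $p\le1-\alpha\le e^{-\alpha}$. $\square$

**Lemma 7.** *In configuration (b), the slice move submits $S$ with probability at least $\frac14P_se^{\alpha^2m/8}$.*

*Proof.* By Markov's inequality, some $T$ has $|T|\le3\beta m$ and at most $3\beta m$ flexible elements. Fix it, and let $\Omega=S\cup T$ and $\sigma_j=\sigma_j(T)$. Then $D-|\Omega|-1\ge\beta m$.

*Step 1: the slice contains a point with almost the same pattern as $z^*$.* Condition on the event
$$X\in\beta z^*+(1-\beta)K.$$
This set is contained in $K$, so the event has probability $(1-\beta)^m$. Under the conditioning, $e=z^*-X/\beta$ equals $-(1-\beta)/\beta$ times a uniform point of $K$. Hence
$$\mathbb E[ee^\top]\preceq\beta^{-2}\Sigma.\tag{4}$$

Let $\Gamma_\Omega$ consist of the rows of $\Gamma$ in $\Omega$. Define
$$a'=\Gamma_\Omega^\top(\Gamma_\Omega\Gamma_\Omega^\top)^{-1}e_\Omega,\qquad z'=X/\beta+\Gamma a'.$$
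Then $z'_\Omega=z^*_\Omega$. The inverse Wishart matrix $(\Gamma_\Omega\Gamma_\Omega^\top)^{-1}$ has mean $(\Sigma_{\Omega\Omega})^{-1}/(D-|\Omega|-1)$. Since $e$ is independent of $\Gamma$, (4) gives
$$\mathbb E\|a'\|_2^2\le\frac{|\Omega|}{\beta^2(D-|\Omega|-1)}\le\beta^{-3}.$$

For $j\notin\Omega$, Gaussian regression writes row $j$ as $\Gamma_j=\theta_j^\top\Gamma_\Omega+\sigma_j\xi_j$. Here $\theta_j$ is a fixed vector, and $\xi_j$ is a standard Gaussian row independent of $(\Gamma_\Omega,e)$. Therefore
$$z'_j-z^*_j=\sigma_j\langle\xi_j,a'\rangle-(e_j-\theta_j^\top e_\Omega).$$
The two terms are uncorrelated. By (4), the second has second moment at most $\beta^{-2}\sigma_j^2$. Hence
$$\mathbb E(z'_j-z^*_j)^2\le2\sigma_j^2/\beta^3.$$
If $j$ is not flexible, it follows that $\Pr[z'_j\ge b_j]\le\beta/2$. With probability at least $1/2$, this happens for at most $\beta m$ such indices. In that event the set
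$$Z_0=U\cup\{j\in N:z'_j\ge b_j\}$$
has at most $5\beta m$ elements.

*Step 2: some vertex has almost the same tight set.* Consider the polyhedron
$$P=\{a\in\mathbb R^D:(X/\beta+\Gamma a)_i\le b_i\text{ for all }i\notin Z_0\}.$$
It contains $a'$, at which all the inequalities in $B$ are tight. Almost surely, any $D$ rows of $\Gamma$ are independent, and no $a$ makes $D+1$ coordinates of $X/\beta+\Gamma a$ agree with $b$.

Since $m-|Z_0|\ge D$, the polyhedron contains no line. Its nonempty face on which $B$ is tight therefore has a vertex $a^\circ$. The tight set $B'\supseteq B$ of this vertex has exactly $D$ elements, and
$$|B'\triangle S|\le(D-|B|)+|U|\le7\beta m.$$
We choose $a^\circ$ as a function of $(X,\Gamma)$ alone.

*Step 3: half of the tight set recovers the vertex.* Write $g=\sum_{i\in B'}\mu_i\Gamma_i^\top$, and let $B^-=\{i:\mu_i<0\}$. Almost surely no $\mu_i$ is zero. By the symmetry of $g$, we have $|B^-|\le D/2$ with probability at least $1/2$.

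Suppose that $Z=Z_0$ and $B^-\subseteq A\subseteq B'$. Then $a^\circ$ is feasible for the linear program, and every feasible $a$ satisfies
$$\langle g,a-a^\circ\rangle=\sum_{i\in B'\setminus B^-}\mu_i(z_i-b_i)\le0.$$
Equality forces all of $B'$ to be tight, so $a^\circ$ is the unique optimum. If also $Z'=B'\triangle S$, the move submits $S$.

Since $s\le D\le3s/2$, the condition on $A$ has probability at least
$$p^{D/2}(1-p)^{m-D}\ge P_s\,p^{-s/4}\ge P_se^{\alpha^2m/4}.$$
The sets $Z$ and $Z'$ are both correct with probability at least $e^{-2H(7\beta)m}$. Multiplying all these probabilities, and using $(1-\beta)^m\ge e^{-2\beta m}$ and (3), proves the lemma. $\square$

We turn to configuration (c). Let $L(T)$ be the set of elements of $T$ that are flexible for $T$. Whether $j$ is flexible does not depend on whether $j\in T$. Hence $\mathbb E|L(T)|=\beta\Phi>\beta^2m$, and
$$\Pr\big[|L(T)|\ge\beta^2m/2\big]\ge\beta^2/2.\tag{5}$$

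Flexibility is defined through a Gaussian vector. The next lemma converts it into a property of $K$ itself, using two known results.

* **Sauer–Shelah lemma** [23]. A family of more than $\sum_{i\le t}\binom ni$ subsets of an $n$-element set shatters some set $I$ with $|I|>t$. That is, every subset of $I$ is the intersection of $I$ with a member of the family.
* **Slicing theorem** ([16], with [2] for the passage to densities). There is an absolute constant $C_*\ge1$ such that every even log-concave probability density $f$ on $\mathbb R^n$ with covariance matrix $V$ satisfies $\|f\|_\infty\le C_*^n(\det V)^{-1/2}$.

Set
$$C_0=C_*\sqrt{4\pi e},\qquad\kappa_0=\frac{\beta^2}{400}\,C_0^{-8/\beta^2}.$$

**Lemma 8.** *Fix $T$ such that $L=L(T)$ has size $n\ge\beta^2m/2$, and write $\sigma_j=\sigma_j(T)$. Let $Y$ be a uniformly random subset of $T$. With probability at least $1/2$, the set*
$$E(Y)=\{j\in Y\cap L:\ v^{S\cup Y}_j\ge\kappa_0\sigma_j\}$$
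*has at least $n/100$ elements.*

*Proof.* Suppose not. We will show that $K$ is thinner than its covariance allows.

*Step 1: a shattered set.* We can fix $Y\setminus L$ so that $|E(Y)|<n/100$ for at least $2^{n-1}$ choices of $Y\cap L$. Among these, $E(Y)$ takes at most $2^{0.081n}$ values. So some value $E$ is shared by at least $2^{0.919n-1}$ choices.

Since $n\ge10$, this number exceeds $2^{0.812n}\ge\sum_{i\le n/4}\binom ni$. These choices therefore shatter a set $I\subseteq L$ of size
$$t=|I|>n/4\ge\beta^2m/8.$$
They all contain $E$, so $I$ is disjoint from $E$. Put $M=(S\cup T)\setminus I$.

*Step 2: the fibers over $M$ are small.* Let $v\in K$ satisfy $v_M=0$. Among the choices above, take $Y$ with $Y\cap I=\{j\in I:v_j>0\}$. For $j\in Y\cap I$ we have $v_j^{S\cup Y}<\kappa_0\sigma_j$, because $j\notin E$. Inequality (2) for $R=S\cup Y$ then gives
$$\sum_{j\in I:\,v_j>0}v_j/\sigma_j\le2m\kappa_0.$$
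The same argument applies to $-v$.

If $z,z'\in K$ agree on $M$, we can take $v=(z-z')/2$. This yields
$$\sum_{j\in I}|z_j-z'_j|/\sigma_j\le8m\kappa_0.$$
Thus, for $X$ uniform in $K$ and given $X_M$, the vector $X_I$ lies in a cross-polytope of volume $\frac{(16m\kappa_0)^t}{t!}\prod_{j\in I}\sigma_j$. Writing $\mathrm{ent}$ for differential entropy, we obtain
$$\mathrm{ent}(X_I\mid X_M)\le t\log\frac{16em\kappa_0}{t}+\sum_{j\in I}\log\sigma_j.\tag{6}$$

*Step 3: the fibers over $M$ are large.* The marginals of $X$ are even and log-concave. The slicing theorem gives
$$\mathrm{ent}(X_{M\cup I})\ge\tfrac12\log\det\mathrm{Cov}(X_{M\cup I})-m\log C_*.$$
Gaussians maximize entropy for a given covariance, so
$$\mathrm{ent}(X_M)\le\tfrac12\log\det\mathrm{Cov}(X_M)+\tfrac m2\log(2\pi e).$$
The ratio of the two determinants is the product, over $j\in I$, of the residual variance of $X_j$ after linear regression on $X_M$ and the earlier coordinates in $I$. These regressors lie in $(S\cup T)\setminus\{j\}$, and $\mathrm{Cov}(X)\succeq\Sigma/2$. Each residual variance is therefore at least $\sigma_j^2/2$, and
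$$\mathrm{ent}(X_I\mid X_M)\ge\sum_{j\in I}\log\sigma_j-m\log C_0.\tag{7}$$

Together, (6) and (7) give
$$\frac{16em\kappa_0}{t}\ge C_0^{-m/t}\ge C_0^{-8/\beta^2}.$$
The left side is at most $128e\kappa_0/\beta^2$, which is smaller than $C_0^{-8/\beta^2}$. This is a contradiction. $\square$

**Lemma 9.** *Let $\kappa=\kappa_0\beta^2/2$. In configuration (c), the repair move fools $S$ with probability at least $\frac{\beta^2}4P_s(1+\kappa\gamma)^{\beta^2m/200}$.*

*Proof.* For $Y\subseteq N$, define
$$\mathrm{Good}(Y)=\{j\in Y:\ v_j^{S\cup Y}\ge\kappa\Delta_j\}.$$
Let $\pi$ be the distribution that puts each element of $N$ in $Y$ independently with probability $\beta/2$. This is the law of a uniformly random subset of the random set $T$. By the definition of flexibility, $E(Y)\subseteq\mathrm{Good}(Y)$. So (5) and Lemma 8 give
$$\pi\big[|\mathrm{Good}(Y)|\ge\beta^2m/200\big]\ge\beta^2/4.\tag{8}$$

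Suppose that $R=S\cup Y$, and that the current set is $A=S\cup J$ with $J\subseteq\mathrm{Good}(Y)$. If $A$ is not $(1+\gamma)$-feasible, let $\lambda$ be its certificate and $\omega=\max_{z\in K}\langle\lambda,z\rangle$. Using $z^*_S\ge b_S$, inequality (1), and $z^*,v^R\in K$, we get
$$\sum_{j\in J}\lambda_jv^R_j\ \ge\ \kappa\sum_{j\in J}\lambda_j\Delta_j\ \ge\ \kappa\langle\lambda,b-z^*\rangle\ \ge\ \kappa\gamma\omega\ \ge\ \kappa\gamma\sum_{i\in A}\lambda_iv^R_i.$$
The deleted index thus belongs to $J$ with probability at least $\kappa\gamma$. Since $S$ is feasible, induction on $|J|$ shows that the loop ends with a superset of $S$ with probability at least $(\kappa\gamma)^{|J|}$.

For $J\subseteq Y\subseteq N$, the initial choice $(A,R)=(S\cup J,S\cup Y)$ has probability
$$P_s\,\pi(Y)\Big(\frac{p}{(1-p)\beta/2}\Big)^{|J|}\ge P_s\,\pi(Y).$$
These events are disjoint. The success probability is therefore at least
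$$P_s\sum_Y\pi(Y)\sum_{J\subseteq\mathrm{Good}(Y)}(\kappa\gamma)^{|J|}=P_s\,\mathbb E_\pi\big[(1+\kappa\gamma)^{|\mathrm{Good}(Y)|}\big],$$
and (8) completes the proof. $\square$

### A.3 Proof of Theorem 3

*Private coordinates.* Replace each target by
$$\langle w_{ij},\delta\rangle+\nu\delta'_i\ge b_{ij},\qquad\delta'\in\mathbb R^m.$$
On pairs $(\delta,\delta')$, use the $\ell_p$ norm if the original norm is $\ell_p$, and $\max(\|\delta\|,\|\delta'\|_\infty)$ otherwise. Every $1$-feasible set remains $1$-feasible.

Suppose a set of new targets holds at a pair of norm at most $1+\gamma/2$. Then $\|\delta\|\le1+\gamma/2$, and $\delta$ violates the corresponding original targets by at most $2\nu$. There are finitely many sets of targets, and the ball is compact. So for small enough $\nu>0$, every such set can be satisfied exactly within budget $1+\gamma$. It therefore suffices to fool a given maximal set $S$ of the new instance within budget $1+\gamma/2$.

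*Choice of targets.* Fix a perturbation of norm at most $1$ that fools $S$, and let $s=|S|$. With probability at least $(k-1)^{-s}$, it satisfies the kept target of every $i\in S$. Then $S$ is maximal in the resulting binary instance. The normal vectors of this instance are independent, thanks to the private coordinates. The attack guesses $s$ with probability $1/(m+1)$.

Let $\mathrm{KL}$ denote the divergence between Bernoulli distributions. A direct computation and Pinsker's inequality give
$$(k-1)^{-s}P_s=k^{-m}e^{m\,\mathrm{KL}(p\,\|\,1-1/k)}\ge k^{-m}e^{2m(p-1+1/k)^2}.\tag{9}$$
Take $\alpha=1/(2k)$.

* If $p\notin[\alpha,1-\alpha]$, the right side of (9) is at least $k^{-m}e^{m/(2k^2)}$. The guess move with $A=S$ is then enough.
* If $p\in[\alpha,1-\alpha]$, Proposition 2 gains a further factor $ce^{c\gamma m/2}$.

In both cases the success probability is at least $(c'/m)\,k^{-m}e^{c'\gamma m}$, where $c'\in(0,1]$ depends only on $k$. Since $ke^{-c'\gamma}\le k-c'\gamma$, this is the stated bound.

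The claim on covers follows from a union bound over at most $2^m$ maximal sets. The running time is treated in Appendix B. $\square$

### A.4 Proof of Theorem 4

*Upper bound.* The gains in configurations (a) and (b) do not depend on $\gamma$, and $\gamma\log(2/\gamma)\le1$. So we only need to improve configuration (c). We show that the guess move does so.

Here $K$ is an ellipsoid, and we take $\Sigma=\mathrm{Cov}(X)=WW^\top/(m+2)$. By (5), we can fix $T$ such that $L=L(T)$ has size $n\ge\beta^2m/2$.

For $j\in L$, the distance from $w_j$ to the span of the other $w_i$ with $i\in S\cup T$ is $\sigma_j(T)\sqrt{m+2}$. Hence there is a vector $u_j$, orthogonal to these other $w_i$, with
$$\langle w_j,u_j\rangle=\Delta_j,\qquad\|u_j\|_2^2=\frac{\Delta_j^2}{(m+2)\sigma_j(T)^2}\le\frac4{\beta^4m}.$$

Let $J$ contain each element of $L$ independently with probability $\zeta=\gamma\beta^4/16$. Put
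$$u=\sum_{j\in L}\frac{\mathbf 1\{j\in J\}-\zeta}{1-\zeta}\,u_j.$$
Then $\delta^*+u$ fools $S\cup J$. The coefficients are independent and centered, so
$$\mathbb E\|u\|_2^2\le2\zeta\cdot4/\beta^4=\gamma/2.$$
The minimum-norm point $\delta^*$ lies in the span of $\{w_i:i\in S\}$, so it is orthogonal to $u$. With probability at least $3/4$, we therefore have $\|\delta^*+u\|_2^2\le1+2\gamma$. In that case $S\cup J$ is $(1+\gamma)$-feasible.

A binomial variable is at least the floor of its mean with probability at least $1/2$. Let $\mathcal J$ be the family of sets $J$ such that $S\cup J$ is $(1+\gamma)$-feasible and $|J|\ge\lfloor\zeta n\rfloor$. It has probability at least $1/4$, and in particular $\sum_{J\in\mathcal J}\zeta^{|J|}\ge1/4$.

The guess move succeeds whenever $A=S\cup J$ for some $J\in\mathcal J$. Since $p/(1-p)\ge\alpha$ and $\alpha/\zeta\ge2/\gamma$, this has probability at least
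$$P_s\sum_{J\in\mathcal J}\alpha^{|J|}\ \ge\ \frac{P_s}4\,(2/\gamma)^{\lfloor\zeta n\rfloor}\ \ge\ \frac\gamma8\,P_s\exp\Big(\frac{\beta^6}{32}\,\gamma\log(2/\gamma)\,m\Big).$$
The argument of Appendix A.3 now gives the stated bound.

*Lower bound.* In the example, a perturbation of norm at most $1+\gamma$ fools at most $(1+\gamma)^2s\le s+3\gamma s$ classifiers. The number of maximal sets that it dominates is thus at most
$$\binom{s+\lfloor3\gamma s\rfloor}{s}\le\Big(\frac{e(1+3\gamma)}{3\gamma}\Big)^{3\gamma s}\le(4/\gamma)^{3\gamma m/2}.$$
There are $\binom ms\ge2^m/(m+1)$ maximal sets, which proves the claim. $\square$

## B Implementation details

We consider rational data and the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Below, $\mathrm{poly}$ denotes a polynomial in the input size.

**Private coordinates.** We use the standard size and sensitivity bounds for rational linear systems [24, Chapter 10]. If a point satisfies a system of targets up to an error $2\nu\le2^{-\mathrm{poly}}$, the system has an exact solution within distance $2^{\mathrm{poly}}\nu$ of that point. The unused budget $\gamma/2$ absorbs this distance for some $\nu=2^{-\mathrm{poly}}$. The body $K$ then lies between Euclidean balls of radii $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

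**Intersection finder.** This is a linear or convex quadratic program, solvable exactly in polynomial time [17, 24]. Its dual solution gives the certificate (1). Membership in $K$ is decided in the same way.

**Central direction.** The $i$-th unit vector multiplied by $\nu$ lies in $K$. First-order optimality therefore shows that the exact maximizer has $v_i^R\ge\nu/m$ for $i\in R$. The objective is $2^{-\mathrm{poly}}$-strongly concave in these coordinates. The ellipsoid method [13], run to accuracy $2^{-\mathrm{poly}}$, thus returns a point of $K$ that satisfies (2) and depends only on $R$. The proofs use nothing else about $v^R$.

**Sampler.** Random walks sample from $K$ within total variation distance $2^{-\mathrm{poly}}$ in polynomial time. They also give a valid $\Sigma$ with probability at least $1/2$ [19]. For the $\ell_2$ norm, $\Sigma$ is known exactly.

**Slice move.** The set submitted depends on $(X,\Gamma,g)$ only through the signs of $2^{O(m)}$ determinants. Each is a nonzero polynomial of degree $O(m)$ in the entries, with rational coefficients of polynomial bit size. By the Carbery–Wright anti-concentration inequality for log-concave measures [4], rounding the entries to polynomially many bits changes one of these signs with probability at most $2^{-\mathrm{poly}}$. All these errors can be made negligible compared with the success probability.
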